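\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{On density estimation from spherical Radon counts\\
when the manifold is too curved to be charted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $m$ independent points, without noise, from a density on an unknown
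closed $n$-manifold in $\R^d$, $n\ge2$, whose reach is at least $1/\kappa$.
Methods based on tangent spaces need $m\gg\kappa^n$. We treat the opposite range
$m\le\kappa^n$. We assume that balls of radius $r\le1$ cut out a volume
comparable to $r^n$, that the density is bounded below and is the restriction of
a $\beta$-H\"older function on $\R^d$, and that the parameters of this class are
known. We show that uniformly consistent estimation is possible exactly when
$m/\kappa^{n/2}\to\infty$. Throughout the range $m\le\kappa^n$ we determine the
minimax $L^2$ error within a factor $\log^2m$, for every codimension and every
$\beta>0$. For $n\ge3$ it is
$\min\{1,(\kappa^n/m^2)^{2\beta/((n+4)\beta+2n)}\}$, attained by smoothing counts
in balls so small that most contain no second observation. Surfaces have an
additional, faster phase, attained by also counting nearly collinear triples.
\end{abstract}

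\section{Introduction}

\textbf{Motivation}: Webber, Hussey, Miller and Aeron \cite{WHMA} estimate a
density from the numbers of observations in balls or half spaces. On a manifold
they first flatten a patch of radius $r$ by principal components. Their
experiments expose a conflict. As the curvature $\kappa$ grows the patch must
shrink to stay flat, and it then runs out of observations. They suggest better
ways of flattening as a remedy.

Flattening cannot help indefinitely. A patch of radius $1/\kappa$ holds about
$m/\kappa^n$ observations, and for $m\le\kappa^n$ the tangent space at a typical
point cannot be estimated by any method (Remark \ref{rem:tangent}). This range is
easy to enter: for $n=20$ and $m=10^6$ it begins at $\kappa\approx2$.

We ask how much curvature can be tolerated by the best possible density
estimator, and at what cost. For the class in Definition \ref{def:class}, the
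density can be recovered from the \emph{square root} of the number of
observations that tangent spaces require. The estimator uses the spherical counts
of \cite{WHMA} directly in the ambient space.

\section{Relevant literature}

Kernel estimators on unknown submanifolds were studied by Ozakin and Gray
\cite{OG}. Berenfeld and Hoffmann \cite{BH} showed that they attain the usual rate
$m^{-\beta/(2\beta+n)}$ on sufficiently smooth manifolds of fixed reach. Minimax
rates for the manifold and its tangent spaces are given in \cite{AL}, and for the
measure in Wasserstein distance in \cite{Divol}. These results concern samples
that are dense at the scale of the reach. For instance, the kernel bounds in
\cite{BH} need a bandwidth $h<1/(2\kappa)$ and contain the term $(mh^n)^{-1/2}$,
which does not tend to zero when $m\le\kappa^n$. At the other extreme,
\cite[Theorem 2.6]{BH} shows that estimation is impossible with no bound on the
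reach. Our results concern the range between these statements.

Several of our tools have precedents. Counting coincidences to measure a space
too large to be covered goes back at least to Ma \cite{Ma}. Grillet and Souto
\cite{GS} count close pairs to estimate the dimension of a manifold. Second order
statistics give optimal rates for quadratic functionals \cite{BR}. Smoothing a
close-pair statistic over a second, larger window is the method of Shen, Gao,
Witten and Han \cite{SGWH} for variance functions, and their lower bound hides a
random perturbation from isolated design points. See \cite{ArL,DMRW} for recent
work on variance estimation. Recovering length from triangle excesses summed over
scales is familiar from Jones \cite{Jones}, and adding area by fine wrinkles from
Nash \cite{Nash}.

\section{Main contributions}
All statements refer to the class of Definition \ref{def:class}, with $n\ge2$.
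\begin{itemize}
\item We find the minimax error as a joint function of $m$ and $\kappa$, within a
factor $\log^2m$, for all $\kappa\ge m^{1/n}$, $d>n$ and $\beta>0$. The upper
bound has no logarithmic factor.
\item We show that the threshold for consistency is $m\asymp\kappa^{n/2}$, with no
logarithmic gap.
\item For surfaces we prove an approximate formula for area in terms of pairs and
triples of points. It has fourth order accuracy under a bound on the reach alone,
and its kernels involve no tangent planes.
\item We construct random wrinkled spheres on which a change of density is offset
exactly, for isolated observations, by a change of area. They give the lower
bound for all estimators.
\end{itemize}

\section{Organisation of the paper}
Section \ref{sec:idea} sets up the model and describes the idea. Section
\ref{sec:error} states the error estimates and section \ref{sec:method} gives the
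algorithm. The upper and lower bounds are proved in appendices \ref{app:upper} and
\ref{app:lower}.

\section{The main idea and approach}\label{sec:idea}

\subsection{Mathematical preliminaries}
Fix integers $d>n\ge2$, a smoothness $\beta>0$ and a constant $A\ge1$. The
symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on
these. We write $B_r(z)$ for a closed Euclidean ball, $V_n$ for the volume of the
unit ball of $\R^n$, and $\vol$ for $n$-dimensional volume. Integrals over a
manifold are with respect to $\vol$ unless stated otherwise. The reach of $\M$ is
the largest $\rho$ such that every point at distance less than $\rho$ from $\M$
has a unique nearest point in $\M$.

\begin{definition}\label{def:class}
For $\kappa\ge1$, let $\mathcal P(\kappa)$ consist of the pairs $(\M,f)$ such that
\begin{enumerate}
\item[(i)] $\M\subset\R^d$ is a compact $C^4$ submanifold of dimension $n$,
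without boundary and not necessarily connected, with reach at least $1/\kappa$;
\item[(ii)] $A^{-1}r^n\le\vol(\M\cap B_r(z))\le Ar^n$ for $z\in\M$ and $0<r\le1$;
\item[(iii)] $f\ge1/A$ is a probability density on $\M$, and $f=F|_\M$ with
$\|F\|_{C^\beta(\R^d)}\le A$.
\end{enumerate}
Given independent observations $X_1,\dots,X_m$ with law $\mu=f\vol$, put
\[
\mathcal R(m,\kappa)=\inf_{\hat f}\sup_{(\M,f)\in\mathcal P(\kappa)}
\big(\E\|\hat f-f\|^2_{L^2(\M)}\big)^{1/2},
\]
where $\hat f:\R^d\to\R$ may depend on the sample and on $n,\beta,A,\kappa$.
\end{definition}

Here $C^\beta$ is the H\"older space with $\lceil\beta\rceil-1$ derivatives. No
bound is placed on the third or fourth derivatives of $\M$. Note that
$\vol\M\le A$ and that $\mathcal R$ is nondecreasing in $\kappa$. We use the
following standard facts about manifolds satisfying (i)
\cite{Federer,NSW,AB,AL}.
\begin{enumerate}
\item[(G1)] Unit speed geodesics satisfy $|\gamma''|\le\kappa$, sectional
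curvatures are at most $2\kappa^2$ in modulus, and the injectivity radius is at
least $\pi/\kappa$.
\item[(G2)] If $|z-z'|\le1/(2\kappa)$, the geodesic distance $r$ from $z$ to $z'$
is at most $2|z-z'|$. Hence $|z-z'|=r+O(\kappa^2r^3)$.
\item[(G3)] A compact submanifold has reach at least $1/\kappa$ if and only if
$\dist(z'-z,T_z\M)\le\kappa|z'-z|^2/2$ for all $z,z'\in\M$.
\end{enumerate}
Let $c_0$ be a sufficiently small constant. In normal coordinates, (G1) and (G2)
give
\begin{equation}\label{eq:ball}
\vol(\M\cap B_\epsilon(z))=V_n\epsilon^n\big(1+O(\kappa^2\epsilon^2)\big),
\qquad z\in\M,\ \kappa\epsilon\le c_0 .
\end{equation}

\subsection{Application to density estimation: the core idea}
By \eqref{eq:ball}, the spherical Radon transform $\mu(B_\epsilon(z))$ is close to
$V_n\epsilon^nf(z)$, provided that the centre lies on $\M$ and
$\kappa\epsilon$ is small. The observations supply such centres. We therefore
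attach to $X_i$ the response
\begin{equation}\label{eq:pairs}
Y_i=\frac{\#\{j\ne i:\ |X_j-X_i|\le\epsilon\}}{(m-1)V_n\epsilon^n}.
\end{equation}
Most responses are zero. However, they can be averaged over a window whose width
$b$ is limited only by the smoothness of $f$, and which may be much wider than
$1/\kappa$. The window holds about $m^2b^n\epsilon^n$ close pairs, so we expect an
error
\[
b^\beta+\kappa^2\epsilon^2+(m^2b^n\epsilon^n)^{-1/2}.
\]
The harder question is whether the curvature term can be estimated and removed.
We will see that for $n\ge3$ this gains at most a logarithmic factor, while for
surfaces it can gain a power of $m$.

\section{Error estimates}\label{sec:error}
Define a rate for pairs and, when $n=2$, a rate for triples:
\[
\delta_2=\Big(\frac{\kappa^n}{m^2}\Big)^{\frac{2\beta}{(n+4)\beta+2n}},\qquad
\delta_3=\Big(\frac{\kappa^4}{m^3}\Big)^{\frac{2\beta}{5\beta+4}},\qquad
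\delta=\begin{cases}\min\{1,\delta_2\},&n\ge3,\\
\min\{1,\delta_2,\delta_3\},&n=2.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $d>n\ge2$, $\beta>0$ and $A\ge A_0(n,d,\beta)$. There are $c,C,m_0>0$,
depending only on $n,d,\beta,A$, such that for all $m\ge m_0$ and all
$\kappa\ge m^{1/n}$,
\[
\frac{c\,\delta}{\log^2m}\le\mathcal R(m,\kappa)\le C\delta .
\]
The upper bound is attained by Algorithm \ref{alg}. The lower bound holds even if
$\M$ is known to be a hypersurface of $\R^{n+1}$ diffeomorphic to a sphere.
\end{theorem}
\begin{proof}
See appendices \ref{app:upper} and \ref{app:lower}.
\end{proof}

For surfaces, $\delta_3<\delta_2$ exactly when
$\kappa<m^{(4\beta+2)/(7\beta+4)}$. For example, for a Lipschitz density on a
surface the error is, up to logarithms, $(\kappa^4/m^3)^{2/9}$ when
$m^{1/2}\le\kappa\le m^{6/11}$ and $(\kappa/m)^{2/5}$ when
$m^{6/11}\le\kappa\le m$.

\begin{corollary}\label{cor}
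Let $n,d,\beta,A$ be as in Theorem \ref{thm:main} and let $\kappa_m\ge1$. Then
$\mathcal R(m,\kappa_m)\to0$ if and only if $m/\kappa_m^{n/2}\to\infty$.
\end{corollary}
\begin{proof}
Sufficiency follows from the theorem applied to $\max\{\kappa_m,m^{1/n}\}$.
Conversely, suppose that $\kappa^n\ge c'm^2$ along a subsequence. Take a cubic
grid of $\lfloor\kappa\rfloor^n$ sites $p\in\R^n$ with spacing $4/\kappa$. At each
site consider the two spheres of radius $1/\kappa$ in $\R^{n+1}$ centred at
$(p,\pm2/\kappa)$. Let $\M_0$ contain both spheres at every site, and let $\M_1$
contain one, chosen by independent fair coins. With their uniform densities both
belong to $\mathcal P(\kappa)$. These densities are of order one and differ by a
factor of two.

Draw the sample and one further test point from $\mu$. On the event that these
$m+1$ points occupy distinct sites, the two laws coincide. This event has
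probability bounded away from zero. Hence so is the worst mean squared error at
the test point, and therefore so is $\mathcal R$.
\end{proof}

\begin{remark}\label{rem:tangent}
Tangent spaces cannot be estimated consistently when $m\le\kappa^n$. Take the grid
above with spacing $8/\kappa$, and put at each site one sphere of radius
$1/\kappa$, with centre uniform in the $(n+1)$-ball of radius $2/\kappa$ about the
site. With probability bounded below, the test point lies within $1/\kappa$ of its
site and its sphere holds no observation. Given the data and the test point, the
normal there is then uniformly distributed.

The same example explains why (iii) measures smoothness in the ambient space. A
density that is constant on each sphere is intrinsically smooth, but its value on
an unobserved sphere cannot be learned.
\end{remark}

\section{Method}\label{sec:method}

\subsection{A correction for surfaces}
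Let $n=2$. Fix a smooth $K$ supported in $[1/2,1]$ with
$2\pi\int K(r)r\,dr=1$ and $\int K(r)r^3\,dr=0$, and put
\[
K_\epsilon(r)=\epsilon^{-2}K(r/\epsilon),\qquad
L(r)=rK_\epsilon'(r)+\frac2{r^2}\int_r^\infty s^2K_\epsilon'(s)\,ds .
\]
Then $L(r)=0$ for $r\ge\epsilon$, $|L(r)|\lesssim r^{-2}$ and
$|L'(r)|\lesssim r^{-3}$. Fix a smooth $g$ on $[0,\infty)$ with $g(s)=s/2$ on
$[0,1]$ and $g=0$ on $[4,\infty)$. Put $\Theta(s)=-\pi^{-1}\int_\R g'(s+w^2)\,dw$.
This function is smooth and vanishes on $[4,\infty)$. By polar coordinates (Abel
inversion),
\begin{equation}\label{eq:abel}
\int_\R\Theta(s+w^2)\,dw=s/2,\qquad 0\le s\le1 .
\end{equation}
For three points $z,z',z''$, let $l=|z'-z|$, let $x=(z''-z)\cdot(z'-z)/l$, and let
$y$ be the distance from $z''$ to the line through $z$ and $z'$. Define
\[
\Xi(z,z',z'')=\mathbf 1_{\{0<x<l\}}\,
\Theta\Big(\frac{y^2}{\kappa^2x^2(l-x)^2}\Big),\qquad
H=\mathbf 1_{\{l\ge\kappa\epsilon^2\}}\,\frac{\kappa L(l)}l\,\Xi .
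\]
For a thin triangle, $2y/(x(l-x))$ is approximately the curvature of the circle
through its vertices. Given a preliminary estimate $\tilde f$ with values in
$[1/A,A]$, the corrected responses are
\begin{equation}\label{eq:triples}
Y_i=\frac1{m-1}\sum_{j\ne i}K_\epsilon(|X_i-X_j|)
+\frac1{(m-1)(m-2)\tilde f(X_i)}\sum_{j,k}H(X_i,X_j,X_k),
\end{equation}
where $i,j,k$ are distinct. The first sum is a signed combination of ball counts.

\subsection{The estimator}
For $k\in\mathbb Z^d$ let $\chi_k(z)=\prod_{i=1}^d(1-|z_i/b-k_i|)_+$. These
functions sum to one. Let $\Phi_k(z)$ be the vector of monomials in $z/b-k$ of
degree less than $\beta$.

\begin{algorithm}[Density estimation without charts]\label{alg}
If $\delta=1$, output $1/A$. Otherwise set $b=\delta^{1/\beta}$ and
$\tau=\delta^2b^n$.
\begin{enumerate}
\item \emph{Pair case}, $\delta=\delta_2$. Set $\epsilon=c_0\delta^{1/2}/\kappa$
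and compute \eqref{eq:pairs}.

\emph{Triple case}, $n=2$ and $\delta=\delta_3<\delta_2$. Compute $\tilde f$ from
half of the sample by running the algorithm with $\min\{1,\delta_2\}$ in place of
$\delta$. Set $\epsilon=c_0\delta^{1/4}/\kappa$, and use the other half in
\eqref{eq:triples} and in step 2.
\item For each $k$, let $\hat a_k$ minimize
$m^{-1}\sum_i\chi_k(X_i)(Y_i-a\cdot\Phi_k(X_i))^2+\tau|a|^2$.
\item Let $\hat f_k$ be $\hat a_k\cdot\Phi_k$ truncated to $[1/A,A]$. Output
$\hat f=\sum_k\chi_k\hat f_k$.
\end{enumerate}
\end{algorithm}
Halving the sample changes only constants, so we write $m$ for the size of either
half.

\section{Conclusions and further work}
On the class $\mathcal P(\kappa)$, tangent space estimation fails at
$\kappa\asymp m^{1/n}$, while density estimation remains possible up to
$\kappa\asymp m^{2/n}$. Between these values, ambient ball counts give the optimal
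error up to $\log^2m$ for $n\ge3$, and do so for surfaces after a correction by
triples. We have not closed the logarithmic gap, treated curves, or found the
sharp dependence on $\kappa$ for $\kappa<m^{1/n}$. The exponents do not depend on
$d$, but our constants do. Observation noise and a data-driven choice of
$\epsilon$ and $b$ also remain to be studied.

\appendix
\section{Proof of the upper bound}\label{app:upper}
The case $\delta=1$ is trivial. Otherwise the definitions and $m\le\kappa^n$ give
\begin{equation}\label{eq:balance}
\delta^{(n+4)/2}b^n=\frac{\kappa^n}{m^2}\ge\frac1m\quad\text{(pairs)},\qquad
\delta^{5/2}b^2=\frac{\kappa^4}{m^3}\ge\frac1m\quad\text{(triples)}.
\end{equation}
As $(\kappa b)^n\ge mb^n$, we get $\epsilon\le\delta b$ in the pair case and
$\epsilon\le\delta^{3/2}b$ in the triple case. In both cases
\begin{equation}\label{eq:small}
m\tau\ge\delta^{-1/2},\qquad\epsilon^{\min\{\beta,1\}}\le\delta .
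\end{equation}

\subsection{An area formula for surfaces}
Here $n=2$. The first lemma shows that integrating over a third point measures
how much a geodesic bends, although the geodesic is not observed.

\begin{lemma}\label{lem:third}
Let $\kappa=1$, and let $\gamma$ be a unit speed geodesic from $z=\gamma(0)$ to
$z'=\gamma(r)$, with $r\le2c_0$. Then
\[
\int_\M\Xi(z,z',z'')\,dz''=\int_0^1\big(|z-\gamma(\theta r)|
+|\gamma(\theta r)-z'|-|z-z'|\big)\,d\theta+O(r^5),
\]
and $\int_\M|\Xi|\,dz''\lesssim r^3$.
\end{lemma}
\begin{proof}
Put the origin at $z$ and the first axis along $z'-z$. Take the second axis in
$T_z\M$, perpendicular to the first. By (G3) the plane of these axes makes an
angle $O(r)$ with $T_z\M$. By (G1) and (G2), within distance $3r$ of $z$ the
surface is the graph of a map $u(x_1,x_2)\in\R^{d-2}$ with $|Du|\lesssim r$,
$|D^2u|\le2$ and $u(0,0)=u(l,0)=0$. For $0<\theta<1$ put
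\[
\sigma=\theta(1-\theta)l^2,\qquad k=u(\theta l,0)/\sigma,\qquad
p=\partial_2u(\theta l,0).
\]
Then $|k|\le1$ and $|p|\lesssim r$.

At the point above $(\theta l,w\sigma)$ the kernel $\Xi$ vanishes if $|w|>2$. For
$|w|\le2$ the argument of $\Theta$ is $w^2+|k|^2+2w\,k\cdot p+O(r^2)$. Expand
$\Theta$ about $w^2+|k|^2$. The term of order $r$ is odd in $w$ and integrates to
zero. The area element is $(1+O(r^2))\,l\sigma\,d\theta\,dw$. This proves the bound
on $\int|\Xi|$, and with \eqref{eq:abel} it gives
\[
\int_\M\Xi\,dz''=\tfrac12\int_0^1l\sigma|k|^2\,d\theta+O(r^5).
\]

Since $\gamma''$ is normal to $\M$, its first two coordinates are $O(r)$. Hence
$\gamma(\theta r)$ has $x_1=\theta l+O(r\sigma)$ and $x_2=O(r\sigma)$, and its
remaining coordinates are $\sigma k+O(r^2\sigma)$. Its distance $y$ from the first
axis thus satisfies $y^2=\sigma^2(|k|^2+O(r^2))$. Also
$x_1(l-x_1)=\sigma(1+O(r^2))$, and $y/x_1$ and $y/(l-x_1)$ are $O(r)$. The
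integrand on the right of the lemma is therefore
\[
\sqrt{x_1^2+y^2}+\sqrt{(l-x_1)^2+y^2}-l
=\frac{ly^2(1+O(r^2))}{2x_1(l-x_1)}=\tfrac12l\sigma|k|^2+O(r^5).\qedhere
\]
\end{proof}

For $\psi$ on $\M$ put
$\osc\psi(z)=\sup\{|\psi(z')-\psi(z)|:z'\in\M\cap B_\epsilon(z)\}$.

\begin{lemma}[Area formula]\label{lem:area}
If $\kappa\epsilon\le c_0$ and $\psi$ is continuous on $\M$, then
\[
\Big|\int\psi-\iint\psi(z)K_\epsilon(|z-z'|)-\iiint\psi(z)H(z,z',z'')\Big|
\lesssim(\kappa\epsilon)^4\int|\psi|+(\kappa\epsilon)^2\int\osc\psi .
\]
\end{lemma}
\begin{proof}
We use only the bound on the reach, so we may rescale to $\kappa=1$. Call the
right side $\mathcal E$. Let $dv$ be Liouville measure on the unit tangent bundle,
that is, volume times angle. It is invariant under the geodesic flow. Write
$\gamma$ for the geodesic with initial vector $v$, and put
$l(s,r)=|\gamma(r)-\gamma(s)|$ and $\psi_0=\psi(\gamma(0))$. If $\mathcal K$ is the
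Gauss curvature, the Jacobi equation gives the polar area element
\[
j(r)=r-\int_0^rs(r-s)\mathcal K(\gamma(s))\,ds+O(r^5).
\]
The double integral in the lemma is $\iint\psi_0K_\epsilon(l(0,r))j(r)\,dr\,dv$,
over $r\le2\epsilon$. Expand $K_\epsilon$ about $r$ and put
$D(r)=\int\psi_0\,(r-l(0,r))\,dv$. The double integral becomes
\[
\int\psi-\int K_\epsilon(r)\int_0^rs(r-s)\int\psi_0\mathcal K(\gamma(s))\,dv\,ds\,dr
-\int rK_\epsilon'(r)D(r)\,dr+O(\mathcal E).
\]
By flow invariance, $\int\psi_0\mathcal K(\gamma(s))\,dv$ equals
$2\pi\int\psi\mathcal K+O(\int\osc\psi)$. Since $\int_0^rs(r-s)\,ds=r^3/6$ and
$\int K_\epsilon r^3\,dr=0$, the curvature term is $O(\mathcal E)$. It remains to
identify $\int rK_\epsilon'D$ with the triple integral.

Let $e_v(r)=\int_0^1(l(0,\theta r)+l(\theta r,r)-l(0,r))\,d\theta$, which is
$O(r^3)$. We have
\[
r-l(0,r)=e_v(r)+\int_0^1\big[\theta r-l(0,\theta r)\big]d\theta
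+\int_0^1\big[(1-\theta)r-l(\theta r,r)\big]d\theta .
\]
Integrate against $\psi_0\,dv$ and use flow invariance in the last term. For
$r\le\epsilon$ this gives
\[
D(r)=G(r)+\frac2r\int_0^rD,\qquad
G(r)=\int\psi_0e_v(r)\,dv+O\Big(r^3\int\osc\psi\Big).
\]
Thus $(r^{-2}\int_0^rD)'=r^{-2}G$. As $D(r)=O(r^3)$ at zero, it follows that
$D(r)=G(r)+2r\int_0^rG(s)s^{-2}\,ds$. By Fubini's theorem and the definition of
$L$,
\[
\int rK_\epsilon'D\,dr=\int LG\,dr=\iint\psi_0L(r)e_v(r)\,dr\,dv+O(\mathcal E).
\]
Finally, $L(r)=j(r)L(l)/l+O(1)$ for $l=l(0,r)$, and $e_v(r)=\int\Xi\,dz''+O(r^5)$ by
Lemma \ref{lem:third}. These two substitutions cost
$O(\int_0^{2\epsilon}r^3\,dr)\int|\psi|$. Discarding the pairs with $l<\epsilon^2$
costs $O(\int_0^{2\epsilon^2}r\,dr)\int|\psi|$. Both are $O(\mathcal E)$, and what
remains is the triple integral.
\end{proof}

\subsection{Bias and variance of the responses}
Put $T(\varphi)=m^{-1}\sum_i\varphi(X_i)Y_i$.

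\begin{lemma}\label{lem:moment}
Let $\varphi$ be supported in a cube $Q$ of side $2b$, with
$\int_\M\varphi^2\lesssim1$ and Lipschitz constant $O(\tau^{-1/2}/b)$. Then,
conditionally on $\tilde f$,
\[
\E\Big(T(\varphi)-\int\varphi f\,d\mu\Big)^2\lesssim
\tau+\delta\int_{\M\cap Q}(\tilde f-f)^2 .
\]
The last term is absent in the pair case.
\end{lemma}
\begin{proof}
By (ii), $\int|\varphi|\lesssim b^{n/2}$, so $\delta\int|\varphi|\lesssim\tau^{1/2}$.

\emph{Bias.} In the pair case the bias is $O(\delta\int|\varphi|)$ by
\eqref{eq:ball} and \eqref{eq:small}. In the triple case we have
$\int|K_\epsilon|\,dz'\lesssim1$ and
$\iint|H|\,dz'dz''\lesssim(\kappa\epsilon)^2\le\delta^{1/2}$. In $\E T(\varphi)$
replace $f(z')$ and $f(z'')$ by $f(z)$, and then $f/\tilde f$ by $1$. This costs
$O(\delta\int|\varphi|+\delta^{1/2}\int|\varphi||\tilde f-f|)$, which is acceptable
by Cauchy--Schwarz. Now apply Lemma \ref{lem:area} to $\psi=\varphi f^2$. We have
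$\osc\psi\lesssim\osc\varphi+\delta|\varphi|$ and
\[
\int\osc\varphi\lesssim\epsilon\,\tau^{-1/2}b^{-1}\cdot b^2
=\epsilon/\delta\le\delta^{1/2}b .
\]
So the error in that lemma is $O(\delta b)=O(\tau^{1/2})$.

\emph{Variance.} Consider a $U$-statistic with kernel
$\varphi(z_1)W(z_1,\dots,z_p)$. Suppose that the integral of $|W|$ with any $i$ of
its arguments held fixed is at most $w_i$. The Hoeffding decomposition and
Cauchy--Schwarz bound the variance by a constant times
\begin{equation}\label{eq:hoeff}
w_1\sum_{i=1}^pm^{-i}w_i\int\varphi^2 .
\end{equation}
For either pair kernel, $w_1\lesssim1$ and $w_2\lesssim\epsilon^{-n}$. As
$m\epsilon^n\le1$, the variance is $O(m^{-2}\epsilon^{-n})$. This is $O(\tau)$ by
\eqref{eq:balance}, using $m\le\kappa^2$ in the triple case.

For the sum over triples, restrict $H$ to $r<l\le2r$. Then
$|H|\lesssim\kappa r^{-3}$. On its support the triangle has diameter $O(r)$ and its
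angles at $z$ and $z'$ are $O(\kappa r)$. Given any two vertices, the third lies in
a tube of length $O(r)$ and radius $O(\kappa r^2)$. Covering the tube by balls shows
that it meets $\M$ in area $O(\kappa r^3)$. Thus $w_3\lesssim\kappa r^{-3}$,
$w_2\lesssim\kappa^2$ and $w_1\lesssim\kappa^2r^2$. Apply \eqref{eq:hoeff} and add
the standard deviations over dyadic $r$ between $\kappa\epsilon^2/2$ and $\epsilon$.
The variance is at most a constant times
\[
\frac{\kappa^4\epsilon^4}m+\frac{\kappa^4\epsilon^2}{m^2}
+\frac{\kappa^2}{\epsilon^2m^3}\lesssim\frac{\kappa^2}{\epsilon^2m^3}
\asymp\frac{\kappa^4}{m^3\delta^{1/2}}=\tau.\qedhere
\]
\end{proof}

\subsection{The regression step}
By (ii), only $O(b^{-n})$ of the supports $Q_k$ of the $\chi_k$ meet $\M$. Fix one
of them and drop the index on $\chi$, $\Phi$ and $\hat a$. Let $\mu_m$ be the
empirical measure, and put
\[
\Gamma=\int\chi\Phi\Phi^Td\mu+\tau I,\qquad
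\hat\Gamma=\int\chi\Phi\Phi^Td\mu_m+\tau I .
\]
Each entry of $\Gamma^{-1/2}(\hat\Gamma-\Gamma)\Gamma^{-1/2}$ is an average of
independent centred variables whose size and variance are $O(1/\tau)$. By
Bernstein's inequality and \eqref{eq:small}, $\hat\Gamma\ge\Gamma/2$ outside an
event of probability $O(e^{-cm\tau})=O(\delta^2)$.

Let $P=a\cdot\Phi$ be the Taylor polynomial of $F$ at $bk$. Then $|a|\lesssim1$ and
$|F-P|\lesssim\delta$ on $Q_k$. The normal equations give
$\hat\Gamma(\hat a-a)=v$, where $v=T(\chi\Phi)-\int\chi\Phi P\,d\mu_m-\tau a$. When
$\hat\Gamma\ge\Gamma/2$ we obtain
$|\Gamma^{1/2}(\hat a-a)|\le2|\Gamma^{-1/2}v|$. The $i$th component $\varphi$ of
$\chi\Gamma^{-1/2}\Phi$ satisfies the hypotheses of Lemma \ref{lem:moment}, and
\[
(\Gamma^{-1/2}v)_i=\Big(T(\varphi)-\int\varphi f\,d\mu\Big)+\int\varphi(f-P)\,d\mu
+\int\varphi P\,d(\mu-\mu_m)-\tau(\Gamma^{-1/2}a)_i .
\]
The last three terms have mean squares $O(\delta^2b^n)$, $O(1/m)$ and $O(\tau)$,
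all of which are $O(\tau)$. Truncation does not increase the error, and it limits
the contribution of the exceptional event to $O(\delta^2b^n)$. Hence
\[
\E\int\chi_k(\hat f_k-f)^2d\mu\lesssim\tau+\delta\,\E\int_{\M\cap Q_k}(\tilde f-f)^2 .
\]
Sum over $k$, using convexity and $f\ge1/A$. In the pair case this gives
$\E\|\hat f-f\|^2\lesssim\delta^2$. In the triple case it then gives
$\E\|\hat f-f\|^2\lesssim\delta^2+\delta\delta_2^2$. There
\[
\delta_2^{3+2/\beta}=\kappa^2/m^2\le\kappa^4/m^3=\delta^{5/2+2/\beta},
\]
so $\delta_2^2\le\delta$. This proves the upper bound. \qed

\section{Proof of the lower bound}\label{app:lower}
Since $\delta=1$ for $\kappa\ge m^{2/n}$, monotonicity lets us assume
$\kappa\le m^{2/n}$. Then $\delta$ equals $\delta_2$ or $\delta_3$. Put
\[
\lambda=\frac m{\kappa^n}\le1,\qquad b=\delta^{1/\beta},\qquad t=t_0\delta^{1/2},
\qquad\eta=\frac{\eta_0}{\log m},\qquad\Delta=a\eta^2t^2 .
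\]
The small constants $a,\eta_0,t_0$ are chosen below, and $m$ is then taken large.
Implicit constants do not depend on $t_0$ until the final step. By
\eqref{eq:balance}, $\kappa b\ge1$ and $\delta\ge m^{-2/5}$. The definition of
$\delta$ also gives
\begin{equation}\label{eq:budget}
(\kappa b)^n\big(\lambda^2t^{n+4}+\lambda^3t^{3n-1}\big)\le2t_0^5 .
\end{equation}
Indeed, $\delta\le\delta_2$ bounds the first term. The second is smaller than the
first if $n\ge3$, and is bounded using $\delta\le\delta_3$ if $n=2$.

We work on the sphere $S\subset\R^{n+1}$ of radius $\kappa$ about the origin, and
perturb it by two random fields. Fine wrinkles $w$ at scale $t$ add area exactly
where the density is lowered. A coarser field $U$ conceals the slopes of the
wrinkles from close pairs.

\subsection{The random fields}
Choose translates $\phi_j$ of a fixed smooth bump dilated by $\kappa b$, with values
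in $[0,1]$. Their supports are disjoint balls of radius $\kappa b/4$ centred on $S$,
and the sets $\{\phi_j=1\}$ cover a fixed fraction of $S$. For a vector $\omega$ of
zeros and ones put $\phi_\omega=\sum_j\omega_j\phi_j$.

Let $\chi$ be smooth, equal to one on $B_2(0)$ and supported in $B_3(0)$. A
\emph{block} $B$ consists of a dyadic scale $\rho\in[t,1]$ and a centre
$c\in\frac\rho{n+1}\mathbb Z^{n+1}$. Define
\[
U(x)=\sum_B\rho^2\chi\Big(\frac{x-c}\rho\Big)\;
\xi_B\cdot\Big(1,\frac{x-c}\rho\Big),
\]
where the $\xi_B\in[-1,1]^{n+2}$ are independent with density
$\pi(\zeta)\propto\prod_i(1-\zeta_i^2)_+^8$. Summing over scales,
\begin{equation}\label{eq:U}
|U|+|\nabla U|\lesssim1,\qquad|D^2U|\lesssim\log m,\qquad
|D^i\nabla U|\lesssim_i t^{-i}.
\end{equation}
For a smooth $q:\R^{n+1}\to\R$ write $\|q\|_*=\|q(t\,\cdot)\|_{C^s}$, where
$s=n+8$ and the norm includes all derivatives up to order $s$.

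\begin{lemma}\label{lem:w}
For $\|q\|_*$ below a fixed constant there is a centred Gaussian field $w$ with
$C^4$ paths, whose covariance $C_q$ is affine in $q$, with these properties.
\begin{enumerate}
\item[(a)] $C_q(x,x')=0$ if $|x-x'|>t$. The covariances of $(w,\nabla w)$ at
finitely many points depend only on $q$ near those points.
\item[(b)] The law of $w(x)$ does not depend on $q$ and has variance $O(t^4)$. The
gradient $\nabla w(x)$ is independent of $w(x)$ and has law $N(0,t^2(1+q(x))I)$.
\item[(c)] As quadratic forms, $|C_q-C_0|\lesssim\|q\|_*C_0$, and in particular
$C_0/2\le C_q\le2C_0$.
\item[(d)] With probability at least $1-1/m$, the derivatives of $w$ of order at
most two are $O(\sqrt{\log m})$ on $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k_0$ be radial and supported in the unit ball, with Fourier transform
comparable to $(1+|\zeta|^2)^{-s}$ and $-D^2k_0(0)=I$. A multiple of the Bessel
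kernel of order $2s$ times the autocorrelation of a small radial bump has these
properties. Let $k_1$ be smooth, radial, supported in the unit ball and equal to
$-|y|^2/2$ near zero. Consider the kernel
\[
k_0(y-y')+\tfrac12\big(q(ty)+q(ty')\big)k_1(y-y').
\]
On a real distribution $\nu\in H^{-s}$, the quadratic form of the first term is
comparable to $\|\nu\|_{H^{-s}}^2$. That of the second is
$\langle q(t\,\cdot)\nu,k_1*\nu\rangle=O(\|q\|_*\|\nu\|^2_{H^{-s}})$. For small
$\|q\|_*$ the kernel is therefore the covariance of a Gaussian field $W$. By the
same comparison, its mean square derivatives up to order six have bounded
variance, so it has a $C^4$ version.

Put $w(x)=t^2W(x/t)$. Then (a) and (c) are immediate. Part (b) follows by
differentiating on the diagonal, as $k_1(0)=0$, $\nabla k_1(0)=0$ and
$-D^2k_1(0)=I$. For (d), apply Dudley's bound and Gaussian concentration to $W$
and its derivatives on each of the $m^{O(1)}$ unit balls covering $S/t$.
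\end{proof}

We now choose $q$. Let $\Pi_x$ be the projection onto $x^\perp$. Fix a smooth
$J:\R^{n+1}\to[1,2]$, equal to $\sqrt{1+|p|^2}$ for $|p|\le1$ and constant for large
$|p|$. With $N$ a standard normal vector, put
\[
\Psi(x,p,q)=\E J\big(\eta\Pi_x(p+t\sqrt{1+q}\,N)\big).
\]
Gaussian integration by parts gives
$\partial_q\Psi=\frac12\eta^2t^2\,\E\operatorname{tr}(\Pi_xD^2J)$, with $D^2J$
evaluated at the same argument. Recall that $D^2J(0)=I$ and $\eta\to0$. So for
$|x|\ge\kappa/2$, bounded $p$ and $|q|\le1/2$, the function
\[
\frac1{\eta^2t^2}\Big(\frac{\Psi(x,p,q)}{\Psi(x,p,0)}-1\Big)
\]
vanishes at $q=0$, has $q$-derivative bounded below by a positive constant, and has
bounded derivatives of every order, uniformly in large $m$. Let $Q(x,p,\cdot)$ be
its inverse in $q$. Then $Q$ has bounded derivatives and $Q(x,p,0)=0$. Set
$q(x)=Q(x,\nabla U(x),a\phi_\omega(x))$ on the supports of the $\phi_j$, and $q=0$
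elsewhere. By construction,
\begin{equation}\label{eq:match}
\frac{\Psi(x,\nabla U(x),q(x))}{1+\Delta\phi_\omega(x)}=\Psi(x,\nabla U(x),0).
\end{equation}
By \eqref{eq:U}, $\|q\|_*\lesssim a$. The same holds for the first two derivatives
of $q$ with respect to any $\xi_B$. Fix $a$ small enough for Lemma \ref{lem:w}.
Given $\omega$ and $\xi=(\xi_B)$, draw $w$ as in that lemma.

\subsection{The manifolds and densities}
Put $u=\eta(U+w)$, $z(x)=e^{u(x)/\kappa}x/\kappa$ and $\M=z(S)$. Writing $[u]$ for
$u$ truncated to $[-1,1]$, define
\[
h(x)=\frac{e^{n[u(x)]/\kappa}J(\Pi_x\nabla u(x))}{1+\Delta\phi_\omega(x)},\qquad
Z=\kappa^{-n}\int_Sh,\qquad f(z(x))=\frac1{Z(1+\Delta\phi_\omega(x))}.
\]
For large $m$ we always have $1/2\le h\le3$.

Let $\mathcal G$ be the event in Lemma \ref{lem:w}(d). On $\mathcal G$, the
derivatives of $u$ of order at most two are $O(\eta_0)$ on $S$. The map
$\theta\mapsto z(\kappa\theta)$ on the unit sphere is then bi-Lipschitz with fixed
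constants, which gives (ii). Its second derivatives along great circles are
$O(1+\eta_0\kappa)$, so (G3) gives (i) once $\eta_0$ is small. The area element of
$z$ is $\kappa^{-n}e^{nu/\kappa}\sqrt{1+|\Pi_x\nabla u|^2}$. Hence $f$ is a
probability density, and sampling from it amounts to drawing $x$ with density
proportional to $h$ and observing $(x,u(x))$. Finally, $f$ is a function of $z/|z|$
with $C^\beta$ norm $O(1+\Delta b^{-\beta})=O(1)$, and it extends to $\R^d$ by a
cutoff. So $(\M,f)\in\mathcal P(\kappa)$ on $\mathcal G$ if $A\ge A_0$.

By Lemma \ref{lem:w}(b) and \eqref{eq:match},
\begin{equation}\label{eq:hidden}
\E\big(h(x)\mid\xi,w(x)\big)=e^{n[u(x)]/\kappa}\Psi(x,\nabla U(x),0),
\end{equation}
whatever $\omega$ is. In particular $Z_0=\E Z\asymp1$ does not depend on $\omega$.
The variables $h(x)$ and $h(x')$ are independent if $|x-x'|>6$, and
$\E(h(x)-1)^2\lesssim\eta^4+\kappa^{-2}\lesssim\eta^4$. Since
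$\kappa^{-n}\le1/m=o(\delta^2)$,
\begin{equation}\label{eq:Z}
\Var Z\lesssim\eta^4\kappa^{-n}=o(\Delta^2).
\end{equation}

\subsection{Comparison of two hypotheses}
We give the statistician more information. Let $\mathcal X$ be a uniform Poisson
process on $S$ with mean size $16m$, independent of the fields. Its intensity is
comparable to $\lambda$. Accept each $x\in\mathcal X$ with probability $h(x)/4$.
Reveal all of $\mathcal X$, the heights $u(x)$ and the acceptance bits. With
probability $1-o(1)$ at least $m$ points are accepted. Given the fields, a random
choice of $m$ of them is then an independent sample with density proportional to
$h$.

Fix $j$ and a test point $x_0\in S$ with $\phi_j(x_0)=1$, and reveal $u(x_0)$ as
well. Fix $\omega_i$ for $i\ne j$. We compare $\omega_j=0$ with $\omega_j=1$,
conditionally on $\mathcal X$.

A \emph{close pair} is an ordered pair of distinct points $x_1,x_2\in\mathcal X$
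with $|x_1-x_2|\le t$ and $x_1\in\operatorname{supp}\phi_j$. Let $x_3$ and $x_4$ be
the nearest and second nearest to $x_1$ of the remaining points. Put
$r_i=\min\{1,|x_i-x_1|\}$, with $r_i=1$ if $x_i$ does not exist. Let $\alpha$ be
the sine of the angle between $x_2-x_1$ and $x_3-x_1$, with $\alpha=1$ if $x_3$ does
not exist. The \emph{cost} of the pair is
\[
e=\frac t{\max\{r_3,\alpha r_4\}}\ \ge t .
\]

\begin{lemma}\label{lem:hell}
If $\mathcal X\cap B_1(x_0)$ is empty, the squared Hellinger distance between the
two conditional laws of the data is $O(\sum\min\{1,e^4\})$, the sum being over
close pairs.
\end{lemma}
\begin{proof}
We may assume that every cost is at most $1/256$.

\emph{Step 1: clusters.} We assign a cluster and a dyadic scale $\rho$ to each
close pair. If $r_3\ge\min\{r_4/16,\alpha r_4\}$, take $\{x_1,x_2\}$ and
$\rho\in(r_3/16,r_3/8]$. Then $t/\rho\le256e$. Otherwise take $\{x_1,x_2,x_3\}$ and
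$\rho\in(r_4/16,r_4/8]$. Then $t/(\alpha\rho)\le16e$. In both cases
$t\le\rho\le1/8$, the cluster lies in $B_\rho(x_1)$, and all other points,
including $x_0$, are at distance at least $8\rho$ from $x_1$. Consequently two
clusters that meet are nested. Keep only the maximal ones.

For each of these choose a block of scale $\rho$ with centre within $\rho$ of $x_1$.
Its cutoff equals one on the cluster and vanishes near all other points. Condition
on the coefficients of all blocks not chosen. By convexity it suffices to bound the
distance after this conditioning. By Lemma \ref{lem:w}(a), the data on different
clusters and the data on the remaining points are now independent.

Join points at distance at most $t$. The remaining points split into connected
components with independent data. Each component is a single point or misses
$\operatorname{supp}\phi_j$. Its data have the same law under both hypotheses. For
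a single point this follows from Lemma \ref{lem:w}(b) and \eqref{eq:hidden}, and
otherwise from Lemma \ref{lem:w}(a). Squared Hellinger distance is subadditive over
products, so it remains to bound it by $O(e^4)$ for one cluster.

\emph{Step 2: absorbing the wrinkles.} Let $\zeta$ be the coefficient of the chosen
block. Write the vector of the $(w(x_i),\nabla w(x_i))$ over the cluster as
$\Sigma^{1/2}V$, where $\Sigma$ is its covariance for $q=0$. This matrix is
invertible because $k_0$ has a positive Fourier transform. By Lemma \ref{lem:w}(c),
given $\zeta$ the vector $V$ has a centred Gaussian density $\gamma(V;\zeta)$. Its
covariance lies between $I/2$ and $2I$ and has two bounded derivatives in $\zeta$.

Let $\ell$ be the affine function of smallest gradient that equals $w$ on the
cluster. The quotients $(w(x_i)-w(x_1))/|x_i-x_1|$ have standard deviation $O(t)$.
So $|\nabla\ell|$ has root mean square $O(t)$ for a pair and $O(t/\alpha)$ for a
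triple. Write $\ell(x)=\rho^2(\Lambda V)\cdot(1,(x-c)/\rho)$. This defines a linear
map $\Lambda$, which is the same under both hypotheses. Its norm is
$O(t^2/\rho^2+t/\rho)$ for a pair and $O(t^2/\rho^2+t/(\alpha\rho))$ for a triple,
so $\|\Lambda\|\lesssim e$. The maps $V\mapsto\nabla w(x_i)$ have norm
$O(t)=O(e)$.

For $\theta\in[-1,1]$, replace $u$ by $\eta(U+\theta w)$ in the heights and in $h$.
The heights on the cluster are then a fixed function of
$\zeta'=\zeta+\theta\Lambda V$. We may therefore suppose that $\zeta'$ and the bits
are observed. The joint density of $(\zeta',V,\text{bits})$ is
\[
P_\theta=\pi(\zeta)\,\gamma(V;\zeta)\prod_ib_i,\qquad
\zeta=\zeta'-\theta\Lambda V,
\]
where $b_i$ is $h(x_i)/4$ or $1-h(x_i)/4$, and is at least $1/8$. Let
$p_\theta=\int P_\theta\,dV$. The substitution $V\mapsto-V$ shows that $p_\theta$ is
even in $\theta$.

\emph{Step 3: a second order bound.} Differentiate in $\theta$ with $\zeta'$ fixed,
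so that the heights do not change. Put
$R=(1+|V|)^3/\dist(\zeta,\partial[-1,1]^{n+2})$. The bounds of step 2 give
\[
|P_\theta'|\lesssim eRP_\theta,\qquad|P_\theta''|\lesssim e^2R^2P_\theta .
\]
Also $\int R^4P_\theta\lesssim1$, because $\pi$ vanishes to order eight on the
boundary of the cube. By H\"older's inequality in $V$,
\[
\int\Big(\frac{(p_\theta'')^2}{p_\theta}+\frac{(p_\theta')^4}{p_\theta^3}\Big)
\le\int\Big(\frac{(P_\theta'')^2}{P_\theta}+\frac{(P_\theta')^4}{P_\theta^3}\Big)
\lesssim e^4 .
\]
Hence $\|\partial_\theta^2\sqrt{p_\theta+\varepsilon}\|_{L^2}\lesssim e^2$ for every
$\varepsilon>0$. The first derivative vanishes at $\theta=0$ by evenness. Taylor's
formula and Fatou's lemma give $\|\sqrt{p_1}-\sqrt{p_0}\|_{L^2}\lesssim e^2$ under
either hypothesis.

At $\theta=0$ the hypotheses differ only through the factor $1+\Delta\phi_\omega$ in
the acceptance probabilities. Their Hellinger distance there is
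$O(\Delta)=O(e^2)$. The triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:cost}
$\E\sum\min\{1,e^4\}\lesssim t_0^5$.
\end{lemma}
\begin{proof}
The expected number of close pairs is $O(\lambda^2(\kappa b)^nt^n)$. By the Mecke
formula, given $x_1$ and $x_2$ the other points form the original Poisson process.
Let $0<s,\alpha_0\le1$. The points $x_3\in S$ with $|x_3-x_1|<s$ and
$\alpha\le\alpha_0$ lie in a tube of length $2s$ and radius $\alpha_0s$. They
therefore occupy a volume $O(s^n\alpha_0^{n-1})$. Given $x_3$, the event
$\alpha r_4<s$ has probability $O(\min\{1,(s/\alpha)^n\})$, because for $\alpha\ge s$
it requires another point within $s/\alpha$ of $x_1$. Summing over dyadic
$\alpha_0\gtrsim s$,
\[
\PP\big(\max\{r_3,\alpha r_4\}<s\big)\lesssim
\lambda s^n\sum_{\alpha_0}\alpha_0^{n-1}(s/\alpha_0)^n\lesssim\lambda s^{2n-1}.
\]
A dyadic sum over $s\in[t,1]$ now gives
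\[
\E\min\{1,e^4\}\lesssim t^4+\lambda\sum_s(t/s)^4s^{2n-1}
\lesssim t^4+\lambda t^{2n-1}.
\]
Multiply by the expected number of close pairs and use \eqref{eq:budget}.
\end{proof}

\subsection{Conclusion of the proof}
Since $\lambda\le1$, the ball $B_1(x_0)$ contains no point of $\mathcal X$ with
probability at least some $c_1>0$. Fix $t_0$ small. By Lemmas \ref{lem:hell} and
\ref{lem:cost} and Markov's inequality, with probability at least $c_1/2$ over
$\mathcal X$ the two conditional laws are within $1/2$ in total variation. If
$\omega_j$ is a fair coin, every test for it therefore errs with probability at
least $c_1/8$.

Now let $\omega$ be uniform and let $\hat f$ be any estimator. By \eqref{eq:Z}, with
probability $1-o(1)$ the value $f(z(x_0))$ is within $o(\Delta)$ of
$1/(Z_0(1+\Delta\omega_j))$. The two possible values of the latter differ by a
quantity of order $\Delta$. The point $z(x_0)$ is revealed, so rounding
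$\hat f(z(x_0))$ to the nearer value defines a test. Remove the events that
$\mathcal G$ fails or that fewer than $m$ points are accepted, which have
probability $o(1)$. We obtain
\[
\PP\big(\mathcal G\text{ holds and }|\hat f(z(x_0))-f(z(x_0))|\ge c\Delta\big)
\ge c_1/16,
\]
uniformly in $j$ and $x_0$. Integrate over $x_0\in S\cap\bigcup_j\{\phi_j=1\}$. On
$\mathcal G$ the area element of $z$ is comparable to $\kappa^{-n}$, so
\[
\E\big(\mathbf 1_{\mathcal G}\|\hat f-f\|_{L^2(\M)}^2\big)\gtrsim\Delta^2 .
\]
On $\mathcal G$ the pair $(\M,f)$ lies in $\mathcal P(\kappa)$ and $\M$ is
diffeomorphic to a sphere. Hence
$\mathcal R(m,\kappa)\gtrsim\Delta\asymp\delta/\log^2m$. \qed

\end{document}
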